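# A sharp sufficiency threshold for weighted horizontal linear complementarity problems with a shifted Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask how far the diagonal of a random matrix must be shifted before it defines a $P_*(\kappa)$-weighted horizontal linear complementarity problem (WHLCP). We study the pair $(\lambda I+G,-I)$ for large $n$, where $G$ has independent $N(0,1/n)$ entries. The spectrum of $\lambda I+G$ leaves the negative axis at $\lambda=1$, and the pair becomes monotone at $\lambda=\sqrt2$. We prove that sufficiency begins at neither value. It has a sharp threshold $\lambda_n$, with a window of width $O(n^{-1/2})$, and $1.205<\lambda_n<1.267$ for large $n$. Above the window, the handicap is $O((\lambda-\lambda_n)^{-2})$ with high probability, with a constant independent of $n$. For fixed $\lambda<\sqrt2$, with high probability no diagonal scaling makes the pair monotone, and we find the exact rate at which the handicap vanishes as $\lambda\uparrow\sqrt2$. For fixed $\lambda<1$, the probability of sufficiency is $\exp(-\Theta(n^2))$.

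**Keywords:** weighted horizontal linear complementarity problem, sufficient matrix, handicap, random matrix, sharp threshold

**Mathematics Subject Classification:** 90C33, 90C51, 60B20

## 1 Introduction

Given $Q,R\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and a weight vector $\omega\ge0$, the weighted horizontal linear complementarity problem (WHLCP) asks for $(x,s)$ with

$$Qx+Rs=b,\qquad xs=\omega,\qquad (x,s)\ge0. \tag{1.1}$$

Interior-point algorithms (IPAs) for (1.1) and its special cases are usually analyzed for sufficient pairs $(Q,R)$, that is, $P_*(\kappa)$-pairs [8, 14]. Their iteration bounds depend on the least admissible $\kappa$, called the handicap. The dependence is linear in [5, 9, 14]. For the linear complementarity problem, Ma, Végh and Vladu [7] recently reduced it to a square root. E.-Nagy and Végh [13] replaced the handicap by its infimum over diagonal scalings.

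It is hard to tell whether this theory applies to a given instance. Testing sufficiency is co-NP-complete [16], and the handicap may be exponential in $n$ [4]. Sufficient test matrices are therefore built by special constructions [12].

Chi, Gan, Cheng and Chen [20, Problem 2] take a different route. They draw $R$ at random, write its handicap as a maximum that they do not evaluate, and treat the resulting pair as a $P_*(\kappa)$-pair. We show in Section 4 that this pair is sufficient with probability tending to zero. The same paper recalls that sufficiency is preserved by nonnegative diagonal shifts. This suggests our question:

*How large a shift makes a random matrix sufficient, and what is its handicap then?*

We take $G$ with independent $N(0,1/n)$ entries and study

$$(Q,R)=(M_\lambda,-I),\qquad M_\lambda:=\lambda I+G. \tag{1.2}$$

Two bounds are known. For $\lambda<1$, the matrix $M_\lambda$ has a negative real eigenvalue with high probability [2], so it is not sufficient. For $\lambda>\sqrt2$, its symmetric part is positive definite with high probability.

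The closest earlier work is in theoretical ecology, where the same complementarity problem describes Lotka–Volterra equilibria. Clenet, Massol and Najim [11] prove uniqueness of the equilibrium in the range $\lambda>\sqrt2$. As we recall it, the thesis [10] also discusses the $P$-property of this ensemble conjecturally. We know of no result that decides sufficiency for any $\lambda\in(1,\sqrt2)$.

Table 1: The pair (1.2) for fixed $\lambda$ as $n\to\infty$

| Shift | Previously known | This paper |
|---|---|---|
| $\lambda<1$ | not sufficient | probability of sufficiency is $e^{-\Theta(n^2)}$ |
| $1<\lambda\le1.205$ | undecided | not sufficient |
| $1.205<\lambda<1.267$ | undecided | contains a sharp threshold |
| $1.267\le\lambda<\sqrt2$ | undecided | bounded handicap, not scalable to monotone |
| $\lambda>\sqrt2$ | monotone | |

Our results for the model (1.2) are as follows.

i) Sufficiency has a sharp threshold $\lambda_n$, which lies between $1.205$ and $1.267$ for large $n$. The same threshold governs uniqueness of solutions of (1.1) for all data (Theorem 3.4).

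ii) At distance $t$ above the threshold, the handicap is $O(t^{-2})$, except with probability $O(e^{-cnt^2})$. Thus at a fixed distance from the threshold it is either infinite or bounded independently of $n$ (Theorem 3.4).

iii) For fixed $\lambda<\sqrt2$, with high probability every diagonal scaling leaves a handicap of at least $\pi(\sqrt2-\lambda)/\sqrt8$. This bound is asymptotically exact as $\lambda\uparrow\sqrt2$ (Theorem 3.5).

iv) For fixed $\lambda<1$, the probability of sufficiency is $e^{-\Theta(n^2)}$. In particular, this is the Gaussian measure of the set of $P$-matrices (Theorem 3.6).

The main new tool is a rounding procedure. It turns an approximate null vector of a principal submatrix into an exactly sign-reversed vector, at a proportional loss in the shift. The other tools are borrowed. Lemma 2.3 adapts the no-gaps argument of Rudelson and Vershynin [15]. The lower bound on $\lambda_n$ combines Gaussian conditioning [3], sums of orthogonal increments [1] and the series used for outlying eigenvalues in [19]. The upper bound uses Gordon's inequality [22]. We do not prove that $\lambda_n$ converges, and the threshold results concern only Gaussian entries and $R=-I$.

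Section 2 introduces the critical shift and the rounding procedure. Section 3 contains the probabilistic analysis. Section 4 applies the results to test problems.

**Conventions** Products and inequalities of vectors are componentwise, $e$ is the all-one vector, and $a_+=\max\{a,0\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $M_{JJ}$ for a principal submatrix. A *Gaussian matrix* has the law of $G$, and a *normal vector* has law $N(0,I/n)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The symbol $o(1)$ denotes a quantity whose norm tends to zero in probability. Throughout, $n$ is sufficiently large.

## 2 The critical shift and a rounding procedure

In this section, we reduce the question to the smallest singular values of principal submatrices.

### 2.1 Sufficient pairs and the critical shift

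A pair $(Q,R)$ is a $P_*(\kappa)$-pair if

$$Qu+Rr=0\quad\Longrightarrow\quad u^Tr+4\kappa\sum_i(u_ir_i)_+\ge0. \tag{2.1}$$

Let $\vartheta(M)\in[0,\infty]$ be the handicap of $(M,-I)$. Let $\vartheta^*(M)$ be the infimum of $\vartheta(DM)$ over positive diagonal matrices $D$. Since $\vartheta(DMD)=\vartheta(M)$, this also covers two-sided scalings.

A $P$-matrix has positive principal minors, and a $P_0$-matrix has nonnegative ones. We use the following facts [14, 18].

- $M$ is a $P$-matrix if and only if no $x\ne0$ satisfies $x(Mx)\le0$.
- Every $P$-matrix is sufficient, and every sufficient matrix is a $P_0$-matrix.
- If $M$ is a $P_0$-matrix, then $M+\varepsilon I$ is a $P$-matrix for all $\varepsilon>0$.

With $J$ ranging over nonempty index sets, define

$$\mu(\lambda):=\min_J\sigma_{\min}\big((M_\lambda)_{JJ}\big),\qquad \Lambda:=\max\{\lambda:\mu(\lambda)=0\}.$$

We call $\Lambda$ the *critical shift*. It is the largest real eigenvalue of a principal submatrix of $-G$, so $\Lambda\le\|G\|$. The function $\mu$ is 1-Lipschitz in $\lambda$, and also in $G$ for the spectral norm.

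**Lemma 2.1.** *Consider (1.1) with the pair (1.2).*

*(i) If $\lambda>\Lambda$, then $M_\lambda$ is a $P$-matrix, and there is exactly one solution for every $b$ and every $\omega\ge0$.*

*(ii) If $\lambda<\Lambda$, then $M_\lambda$ is not a $P_0$-matrix, and there are two distinct positive solutions for some $b$ and some $\omega>0$.*

**Proof.** (i) Each principal minor is a monic polynomial in $\lambda$ with no root above $\Lambda$. Unique solvability of the weighted problem for $P$-matrices is proved in [21].

(ii) If $M_\lambda$ were a $P_0$-matrix, then $M_\Lambda$ would be a $P$-matrix, which it is not. Hence $\det(M_\lambda)_{JJ}<0$ for some $J$.

For large $t$, the determinant of $M_\lambda+D$ is negative when the diagonal matrix $D$ equals $1/t$ on $J$ and $t$ elsewhere. It is positive when $D=tI$. So $(M_\lambda+D)u=0$ for some positive diagonal $D$ and some $u\ne0$. Choose $\bar x>|u|$. The two points $(\bar x\pm u,\,D(\bar x\mp u))$ solve (1.1) with $b=(M_\lambda-D)\bar x$ and $\omega=D(\bar x^2-u^2)$. □

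**Lemma 2.2.** *Let $M$ be a $P$-matrix with $\|M\|\le L$. If all singular values of all its principal submatrices are at least $\mu>0$, then $\vartheta(M)\le3L^2/(2\mu^2)$.*

**Proof.** By continuity of the principal minors, $M+E$ is a $P$-matrix whenever $\|E\|<\mu$. Consequently,

$$x'y'\le0\quad\Longrightarrow\quad\|Mx'-y'\|\ge\mu\|x'\|, \tag{2.2}$$

since otherwise a rank-one matrix $E$ with $\|E\|<\mu$ would give $(M+E)x'=y'$.

Let $\|x\|=1$, $y=Mx$ and $\Sigma=\sum_i(x_iy_i)_+$. For each $i$ with $x_iy_i>0$, replace $x_i$ by zero if $Lx_i^2\le y_i^2/L$, and replace $y_i$ by zero otherwise. The resulting vectors satisfy $x'y'\le0$ and

$$L\|x-x'\|^2+\|y-y'\|^2/L\le\Sigma.$$

By (2.2),

$$\mu\big(1-\sqrt{\Sigma/L}\big)\le\mu\|x'\|\le L\|x-x'\|+\|y-y'\|\le\sqrt{2L\Sigma}.$$

As $\mu\le L$, we get $\mu\le(1+\sqrt2)\sqrt{L\Sigma}$, and so $\Sigma\ge\mu^2/(6L)$. The claim follows from $x^Ty\ge-L$ and (2.1). □

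### 2.2 Regular matrices

We need three standard facts [6, 17].

- **(F1)** A function of $G$ that is $L$-Lipschitz for $\|\cdot\|_F$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/(2L^2)}$. If a set has probability at least $1/2$, then $G$ lies at Frobenius distance at least $t$ from it with probability at most $e^{-nt^2/2}$.
- **(F2)** A $k\times k$ submatrix of $G$ has expected norm at most $2\sqrt{k/n}$.
- **(F3)** The matrices $S=(G+G^T)/2$ and $K=(G-G^T)/2$ are independent. The spectral distribution of $S$ tends to the semicircle law on $[-\sqrt2,\sqrt2]$, and its least eigenvalue tends to $-\sqrt2$.

**Lemma 2.3.** *There are absolute constants $\gamma,\eta\in(0,1/14)$ and $c>0$ such that the following hold with probability at least $1-e^{-cn}$.*

*(R1) $\|G\|\le5/2$.*

*(R2) Every submatrix with at most $2\gamma n$ rows and at most $2\gamma n$ columns has norm at most $1/8$.*

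*(R3) If $\lambda\in[0,3]$ and $w\in\mathbb R^J$ is a unit vector with $\|(M_\lambda)_{JJ}w\|\le\eta$, then fewer than $\gamma n/2$ indices $i\in J$ satisfy $|w_i|<\eta/\sqrt n$.*

We call a matrix with these properties *regular*.

**Proof.** Property (R1) follows from (F1) and (F2). If $2\sqrt{2\gamma}\le1/16$, a fixed square submatrix of order $\lfloor2\gamma n\rfloor$ violates (R2) with probability at most $2e^{-n/512}$. For small $\gamma$ there are at most $e^{n/1024}$ such submatrices. This proves (R2) and fixes $\gamma$.

Put $\tau=14\eta$. Suppose that (R1) holds and (R3) fails, and let $J'=\{i\in J:|w_i|\ge\eta/\sqrt n\}$. Then $|J|-|J'|\ge\gamma n/2$, $\|w_{J\setminus J'}\|\le\eta$ and $\|w_{J'}\|\ge1/2$. Since $\|M_\lambda\|\le6$, normalizing $w_{J'}$ gives a unit vector $x$ supported on $J'$ with $\|(M_\lambda x)_J\|\le\tau$.

Fix $\tau$-nets of $[0,3]$ and of the unit sphere of $\mathbb R^{J'}$. Their product has at most $(4/\tau)(3/\tau)^{|J'|}$ points, and one of them satisfies $\|(M_\lambda x)_J\|\le8\tau$.

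For a fixed net point, $(M_\lambda x)_J$ is Gaussian with covariance $I/n$ in dimension $N=|J|$. Bounding its density by its maximum, the last event has probability at most

$$(8\tau)^N(en/N)^{N/2}\le(8\tau)^Ne^{n/2}.$$

There are at most $3^n$ pairs $(J',J)$. The total probability is therefore at most $4\cdot120^n\tau^{\gamma n/2-1}$, which is below $e^{-n}$ if $\eta$ is small. □

### 2.3 The rounding procedure

Let $\operatorname{med}(a,b)$ be the median of $0$, $a$ and $b$, taken componentwise. It is the point between $0$ and $b$ that is nearest to $a$. This function is odd, and it is 1-Lipschitz in each argument. Put $c_0:=\eta\sqrt\gamma/20$.

**Algorithm 1** Rounding an approximate null vector

> Input: a matrix $H$, a shift $\lambda$ and a vector $w$.
> Set $z=0$.
> Iterate $z\leftarrow\Psi_w(z):=\operatorname{med}\big(w,-H(w+z)/\lambda\big)-w$.
> Output: the limit $x(w)$ of $w+z$.

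**Lemma 2.4.** *Let $H$ be a square matrix with $\|H\|\le3$, whose submatrices with at most $2\gamma n$ rows and columns have norm at most $1/4$. Let $\lambda\ge1/2$ and $0<\varepsilon\le3$. Let $\mathcal W$ be the set of unit vectors $w$ that satisfy*

$$\|((\lambda+\varepsilon)I+H)w\|\le c_0\varepsilon$$

*and have fewer than $\gamma n/2$ components of modulus below $\eta/\sqrt n$. Then Algorithm 1 defines a continuous odd map $w\mapsto x(w)$ on $\mathcal W$, and its output satisfies*

$$x\ne0,\qquad x(\lambda x+Hx)\le0.$$

**Proof.** Put $\sigma=c_0\varepsilon$. Let $\mathcal B$ be the closed set of vectors $z$ with $\|z\|\le4\sigma$ and at most $\gamma n$ nonzero components. For $z\in\mathcal B$, set $\xi=((\lambda+\varepsilon)I+H)w+Hz$. Then

$$\|\xi\|\le13\sigma,\qquad -H(w+z)/\lambda=w+(\varepsilon w-\xi)/\lambda.$$

It follows that $\Psi_w(z)_i=0$ whenever $|\xi_i|\le\varepsilon|w_i|$, and that $|\Psi_w(z)_i|\le2|\xi_i|$ always.

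The number of indices with $|\xi_i|>\varepsilon\eta/\sqrt n$ is at most $169\sigma^2n/(\varepsilon\eta)^2<\gamma n/2$. Together with the assumption on $w$, this shows that $\Psi_w(z)$ has at most $\gamma n$ nonzero components.

Only small submatrices of $H$ therefore enter the following estimates for $z,z'\in\mathcal B$:

$$\|\Psi_w(z)\|\le2\big(\sigma+\tfrac14\|z\|\big)\le4\sigma,\qquad \|\Psi_w(z)-\Psi_w(z')\|\le\tfrac12\|z-z'\|.$$

Thus $\Psi_w$ is a contraction of $\mathcal B$, uniformly in $w$. Its unique fixed point is continuous in $w$. It is odd in $w$ because $\Psi_{-w}(-z)=-\Psi_w(z)$.

Since $4\sigma<1$, the output $x$ is nonzero. Finally, $x_i=-t_i(Hx)_i/\lambda$ for some $t_i\in[0,1]$, so

$$x_i(\lambda x+Hx)_i=-t_i(1-t_i)(Hx)_i^2/\lambda\le0. \qquad\square$$

Write $\Lambda^+:=\max\{\Lambda,1/2\}$.

**Corollary 2.5.** *If $G$ is regular, then $\mu(\lambda)\ge c_0(\lambda-\Lambda^+)$ for all $\lambda\le3$.*

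**Proof.** Otherwise $\mu(\lambda)\le c_0\varepsilon$ for some $\varepsilon\in(0,\lambda-\Lambda^+)$. Take $J$ and a unit vector $w$ attaining $\mu(\lambda)$. Since $c_0\varepsilon\le\eta$, property (R3) applies to $w$. Apply Lemma 2.4 with $H=G_{JJ}$ and the shift $\lambda-\varepsilon$. It shows that $(M_{\lambda-\varepsilon})_{JJ}$ is not a $P$-matrix, although $\lambda-\varepsilon>\Lambda$. □

## 3 Analysis of the threshold

In this section, we first find a shift at which $\mu$ tends to zero, and then a range in which it does not. We begin with a standard conditioning lemma.

**Lemma 3.1.** *Let $U,V$ be deterministic matrices of norm at most one, and let $x^0$ be a bounded deterministic vector. Put $x^{k+1}=VGUx^k$. For every fixed $k\ge0$,*

$$x^{k+1}=\|Ux^k\|\,V\xi^{k+1}+o(1),$$

*where $\xi^{k+1}$ is a normal vector independent of $x^0,\dots,x^k$. In particular, $\|x^{k+1}\|\le\|x^k\|+o(1)$, and $y^Tx^{k+1}=o(1)$ for every bounded $y$ determined by $x^0,\dots,x^k$.*

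**Proof.** Let $\mathcal F_k$ be generated by the products $GUx^j$ with $j<k$. Let $y^k$ be the component of $Ux^k$ orthogonal to $Ux^0,\dots,Ux^{k-1}$. Given $\mathcal F_k$, the restriction of $G$ to the orthogonal complement of these vectors keeps its original law. Hence $Gy^k=\|y^k\|\xi^{k+1}$, with $\xi^{k+1}$ normal and independent of $\mathcal F_k$.

It remains to show that $Ux^k=y^k+o(1)$. This is clear for $k=0$. If it holds for $k$, then the stated formula for $x^{k+1}$ holds. So $Ux^{k+1}$ is asymptotically orthogonal to an $\mathcal F_k$-measurable orthonormal basis of the span of $Ux^0,\dots,Ux^k$. This is the assertion for $k+1$. □

For independent standard normal scalars $\xi,\zeta$ and $0<\theta<\pi/2$, polar coordinates give

$$\mathbb E\big[\xi^2;\,|\zeta|\le|\xi|\tan\theta\big]=\frac{2\theta+\sin2\theta}{\pi},\qquad \mathbb E\big[\zeta^2;\,|\zeta|\le|\xi|\tan\theta\big]=\frac{2\theta-\sin2\theta}{\pi}. \tag{3.1}$$

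### 3.1 The lower bound

Put $\alpha=24/25$, $\beta=7/25$ and $\rho_\pm=\frac34\pm\frac1{\pi\sqrt2}$. Define

$$a_1=\frac{\alpha\rho_++\beta\rho_-}{\sqrt2},\qquad a_2=\alpha^2\rho_+-\beta^2\rho_-,\qquad a_3=\frac{\rho_+-\rho_-}2.$$

Then $a_1=0.76583\ldots$, $a_2=0.85747\ldots$ and $a_3=0.22507\ldots$. We set

$$\underline\lambda:=a_1+\sqrt{a_2a_3}=1.2051\ldots$$

**Lemma 3.2.** *We have $\mu(\underline\lambda)=o(1)$.*

**Proof.** Write $\lambda=\underline\lambda$. Since $G$ and $-G$ have the same law, it suffices to find an approximate eigenvector with eigenvalue $\lambda$ of a principal submatrix of a Gaussian matrix. Fix a large integer $m$. The constants in $O(\cdot)$ below are absolute.

*Step 1: a representation of the matrix.* Let $p^t,q^t$, $0\le t\le m$, be independent normal vectors. For $1\le t\le m$, put

$$g^t=\frac{p^t+q^t}{\sqrt2},\qquad h^t=\frac{p^t-q^t}{\sqrt2}.$$

Let $u^t$ and $v^t$ be the unit vectors in the directions $\alpha p^{t-1}+\beta q^{t-1}$ and $\alpha p^{t-1}-\beta q^{t-1}$. As $\alpha^2+\beta^2=1$, the normalizing factors tend to one.

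Take an independent Gaussian matrix $G_m$ and define, for $t=m,\dots,1$,

$$G_{t-1}=g^t(u^t)^T+\Big[v^t(h^t)^T+\big(I-v^t(v^t)^T\big)G_t\Big]\big(I-u^t(u^t)^T\big).$$

Given $(p^s,q^s)_{s<t}$, the vectors $u^t,v^t$ are fixed. In suitable orthonormal bases, the formula replaces one row and then one column of $G_t$ by fresh normal vectors. By downward induction, $G_{t-1}$ is a Gaussian matrix independent of $(p^s,q^s)_{s<t}$. In particular, $G_0$ is a Gaussian matrix.

Vectors built from different pairs $(p^t,q^t)$ are asymptotically orthogonal. Expanding the recursion thus gives

$$G_0=Z+VG_mU+o(1),\qquad Z=\sum_{t=1}^m\big(g^t(u^t)^T+v^t(h^t)^T\big). \tag{3.2}$$

Here $U$ and $V$ are products of orthogonal projections determined by the vectors $p^t,q^t$.

*Step 2: the principal submatrix.* Put $p=m^{-1/2}\sum_{t=1}^mp^t$ and $q=m^{-1/2}\sum_{t=1}^mq^t$, and let

$$g=\frac{p+q}{\sqrt2},\qquad h=\frac{p-q}{\sqrt2},\qquad u=\alpha p+\beta q,\qquad v=\alpha p-\beta q.$$

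Let $J=\{i:|q_i|\le|p_i|\tan(3\pi/8)\}$, and let $D$ be the coordinate projection onto $J$. By (3.1) and the law of large numbers, $p^TDp\to\rho_+$, $q^TDq\to\rho_-$ and $p^TDq\to0$. Therefore

$$u^TDg\to a_1,\qquad h^TDv\to a_1,\qquad u^TDv\to a_2,\qquad h^TDg\to a_3.$$

The vector $x^0=D(\sqrt{a_2}\,g+\sqrt{a_3}\,v)$ consequently satisfies

$$D(gu^T+vh^T)x^0=\lambda x^0+o(1).$$

Its norm tends to a positive absolute constant.

For $t\ge1$, the Gaussian vector $p^t-m^{-1/2}p$ is independent of $(p,q)$. Hence $(p^t)^Tx^0=m^{-1/2}p^Tx^0+o(1)$, and likewise for $q^t$. The inner products of $x^0$ with $p^0$ and $q^0$ are $o(1)$. Moreover, $m^{-1/2}\sum_{t=2}^mg^t$ and $m^{-1/2}\sum_{t=1}^mv^t$ differ from $g$ and $v$ by $O(m^{-1/2})+o(1)$. Substitution in the definition of $Z$ yields

$$DZx^0=\lambda x^0+O(m^{-1/2})+o(1). \tag{3.3}$$

*Step 3: the remaining noise.* Put $x^{k+1}=DVG_mUx^k$ and $x=\sum_{k=0}^m\lambda^{-k}x^k$. This vector is supported on $J$.

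Apply Lemma 3.1 conditionally on all $p^t,q^t$. For $k\ge1$, it gives $Zx^k=o(1)$, $(x^0)^Tx^k=o(1)$ and $\|x^k\|\le\|x^0\|+o(1)$. Thus $\|x\|\ge\|x^0\|-o(1)$. By (3.2) and (3.3),

$$DG_0x=\lambda x+\lambda^{-m}x^{m+1}+O(m^{-1/2})+o(1).$$

Since $\lambda>1$, the least singular value of $(\lambda I-G_0)_{JJ}$ is $O(m^{-1/2})+o(1)$. As $m$ is arbitrary, the lemma follows. □

### 3.2 The upper bound

Let $\phi=(1+\sqrt5)/2$, and define

$$\rho:=\frac2\pi(1+\arctan\phi)=1.28420\ldots,\qquad \overline\lambda:=\sqrt{5\rho/4}=1.26698\ldots$$

We use Gordon's inequality [22] in the following form. Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian families. Suppose that $\mathbb EX_{ij}X_{kl}\le\mathbb EY_{ij}Y_{kl}$ for all indices, with equality when $i=k$. Then, for all real $c_{ij}$ and $d$,

$$\mathbb P\Big(\min_i\max_j(Y_{ij}+c_{ij})\ge d\Big)\ge\mathbb P\Big(\min_i\max_j(X_{ij}+c_{ij})\ge d\Big).$$

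It extends to the compact index sets below by passing to finite nets.

**Lemma 3.3.** *Fix $\lambda\in(\overline\lambda,2]$ and put $d=(\frac45\lambda^2-\rho)/(8\lambda)>0$. Then $\mu(\lambda)\ge d/2$ w.h.p.*

**Proof.** We have $\mu(\lambda)=\min_{(J,x)}\max_y(y^TGx+\lambda y^Tx)$, where $x,y$ are unit vectors supported on $J$. Take independent normal vectors $g,h$ and an independent $\zeta\sim N(0,1/n)$. Compare

$$Y=y^TGx+\zeta,\qquad X=g^Ty+h^Tx.$$

The covariance of $Y$ exceeds that of $X$ by $(1-x^Tx')(1-y^Ty')/n\ge0$, which vanishes when $x=x'$. By Gordon's inequality, it suffices to show that w.h.p. all $(J,x)$ satisfy

$$\ell-r\ge d,\qquad\text{where }\ell:=\|(\lambda x+g)_J\|,\quad r:=-h^Tx. \tag{3.4}$$

This is trivial if $r\le-d$. Assume $r>-d$ and put $B=(r+2d)/\lambda$. Since $d<1/8$, we have $0<B<\sqrt3$ on the event $\|h\|\le3/2$.

Let $a>0$ solve $a(1+B^2)-1=B\sqrt a$, and put $\nu=B\sqrt a$. Then $a=1+\nu-\nu^2$ and $a\ge1/(1+B^2)$. Hence

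$$\frac14\le a\le\frac54,\qquad \nu\ge\frac B2,\qquad 1-\frac1a=\frac\nu a-B^2. \tag{3.5}$$

Completing the square shows that, for every real $z$,

$$(z+g_i)^2+2Bh_iz-\Big(1-\frac1a\Big)z^2\ge g_i^2-a(g_i+Bh_i)^2.$$

Take $z=\lambda x_i$ and sum over $J$ to obtain

$$\ell^2\ge2B\lambda r+\Big(1-\frac1a\Big)\lambda^2-\sum_{i=1}^n\big(a(g_i+Bh_i)^2-g_i^2\big)_+. \tag{3.6}$$

The quadratic form in the last sum has trace $\nu$ and determinant $-\nu^2$. Its eigenvalues are therefore $\nu\phi$ and $-\nu/\phi$. By (3.1) with $\tan\theta=\phi$, the sum has mean $\nu\rho$ for each fixed $B$.

The sum is Lipschitz in the coefficients of the form, with constant $O(\|g\|^2+\|h\|^2)$. So the law of large numbers holds uniformly in $B\in[0,\sqrt3]$. Combining (3.5) and (3.6), we get, uniformly in $(J,x)$,

$$\begin{aligned}\ell^2&\ge r^2-(B\lambda-r)^2+\nu\big(\lambda^2/a-\rho\big)-o(1)\\&\ge r^2-4d^2+4d(r+2d)-o(1)\\&=(r+2d)^2-o(1).\end{aligned}$$

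This proves (3.4). □

### 3.3 The sharp threshold

**Theorem 3.4.** *There are absolute constants $c,C>0$ and deterministic numbers $\lambda_n$ with*

$$1.205<\underline\lambda\le\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n\le\overline\lambda<1.267$$

*such that, for large $n$ and $0<t\le1/2$, the following hold with probability at least $1-Ce^{-cnt^2}$.*

*(i) For every $\lambda\ge\lambda_n+t$, the matrix $M_\lambda$ is a $P$-matrix with*

$$\vartheta(M_\lambda)\le\frac{C}{(\lambda-\lambda_n)^2},$$

*and (1.1) with the pair (1.2) has exactly one solution for every $b$ and every $\omega\ge0$.*

*(ii) For every $\lambda\le\lambda_n-t$, the pair (1.2) is not sufficient, and (1.1) has two distinct positive solutions for some $b$ and some $\omega>0$.*

**Proof.** Let $G,G'$ be regular with $\Lambda^+(G)>\Lambda^+(G')$. Then $\Lambda^+(G)=\Lambda(G)\le5/2$. Apply Corollary 2.5 to $G'$ at the shift $\Lambda(G)$, where $\mu_G$ vanishes:

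$$c_0\big(\Lambda^+(G)-\Lambda^+(G')\big)\le\mu_{G'}(\Lambda(G))\le\|G-G'\|\le\|G-G'\|_F.$$

Thus $\Lambda^+$ is $c_0^{-1}$-Lipschitz on the regular matrices. Extend it to all matrices with the same constant, and let $\lambda_n$ be the mean of the extension. By (F1) and Lemma 2.3, with probability at least $1-Ce^{-cnt^2}$,

$$G\text{ is regular and }|\Lambda^+-\lambda_n|\le t/2. \tag{3.7}$$

Corollary 2.5 and Lemma 3.2 give $\Lambda^+\ge\underline\lambda-o(1)$. Hence $\liminf\lambda_n\ge\underline\lambda$. In particular, $\Lambda^+=\Lambda$ on the event (3.7) for large $n$.

Since $\Lambda\le\|G\|\le2+o(1)$, we have $\limsup\lambda_n\le2$. If a subsequence of $\lambda_n$ converged to some $\lambda\in(\overline\lambda,2]$, then $\mu(\lambda)\le|\lambda-\Lambda|=o(1)$ along it. This contradicts Lemma 3.3, so $\limsup\lambda_n\le\overline\lambda$.

On the event (3.7), Lemma 2.1 gives everything in (i) and (ii) except the handicap bound. For $\lambda_n+t\le\lambda\le5/2$, Corollary 2.5 gives $\mu(\lambda)\ge c_0(\lambda-\lambda_n)/2$, and Lemma 2.2 applies with $L=5$. For $\lambda>5/2$, the pair is monotone by (R1). □

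### 3.4 The handicap under diagonal scaling

**Theorem 3.5.** *Fix $\lambda<\sqrt2$ and put $\varepsilon=\sqrt2-\lambda$.*

*(i) W.h.p., $\vartheta^*(M_\lambda)\ge\pi\varepsilon/\sqrt8$.*

*(ii) For every $t>0$ there is $\varepsilon_0>0$ such that, if $\varepsilon<\varepsilon_0$, then w.h.p. $\vartheta(M_\lambda)\le(1+t)\pi\varepsilon/\sqrt8$.*

**Proof.** Write $M=M_\lambda=\lambda I+S+K$ as in (F3). For small $\delta>0$, let $\Pi$ be the spectral projection of $S$ for $(-\infty,-\sqrt2+\delta]$, and let $k$ be its rank. Then $k/n$ tends to a positive limit, which is small when $\delta$ is small. Also,

$$\|(\lambda I+S)\Pi+\varepsilon\Pi\|\le\delta+o(1). \tag{3.8}$$

For a fixed unit vector $x$, the vector $Kx$ has law $N(0,(I-xx^T)/(2n))$.

(i) Given $G$, draw $x$ from $N(0,\frac nk\Pi)$ and put $y=Mx$. The covariance of $(x_i,y_i)$ is determined by the $i$th diagonal entries of $\Pi$, $M\Pi$ and $M\Pi M^T$.

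The joint law of these three matrices is invariant under orthogonal conjugation, and their norms are bounded w.h.p. By concentration on the sphere and a union bound, their diagonal entries equal their normalized traces up to $o(1)$, uniformly in $i$.

Terms linear in $K$ have trace zero. Moreover, $\|K\Pi\|_F^2=k(\frac12+o(1))$ by (F1) and the independence of $K$ and $S$. So (3.8) gives, uniformly in $i$,

$$\operatorname{Cov}(x_i,y_i)=\begin{pmatrix}1&-\varepsilon\\-\varepsilon&\varepsilon^2+\frac12\end{pmatrix}+O(\delta)+o(1),$$

where the implied constant may depend on $\lambda$.

The displayed matrix is the covariance of $(\xi,\zeta/\sqrt2-\varepsilon\xi)$ for independent standard normal $\xi,\zeta$. The product of these two variables has mean $-\varepsilon$. Its positive part has mean strictly below $\mathbb E(\xi\zeta)_+/\sqrt2=1/(\pi\sqrt2)$. Hence, for $\kappa=\pi\varepsilon/\sqrt8$ and small $\delta$, w.h.p.

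$$\mathbb E_x\big[x_iy_i+4\kappa(x_iy_i)_+\big]<0\qquad\text{for every }i.$$

Multiply these inequalities by arbitrary $D_{ii}>0$ and add them. Some $x$ then violates (2.1) for the pair $(DM,-I)$.

(ii) Fix a small $\tau>0$ and put $f(x)=\sum_i(x_i(Kx)_i)_+$. On the event $\|K\|\le5/2$, this function is 5-Lipschitz on the unit sphere.

Let $x$ be uniform on the sphere and independent of $K$. We may write $x=g/\|g\|$ and $Kx=(I-xx^T)h/\sqrt2$ with independent normal vectors $g,h$. Bernstein's inequality gives $f(x)\ge1/(\pi\sqrt2)-\tau$, except with probability $e^{-c(\tau)n}$.

Given $k$, the range of $\Pi$ is a uniformly distributed subspace independent of $K$. Its unit sphere therefore has a $\tau$-net of at most $(3/\tau)^k$ points, each uniformly distributed. Choose $\delta\le\tau$ so small that $k\log(3/\tau)\le c(\tau)n/2$ w.h.p. Then w.h.p. $f\ge1/(\pi\sqrt2)-6\tau$ on this whole sphere.

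Now let $\varepsilon\le\delta\tau^2/2$, and let $x$ be any unit vector with $x^TMx<0$. Then $\delta\|(I-\Pi)x\|^2\le\varepsilon+o(1)$. So $x$ is within $2\tau$ of a unit vector $x'$ in the range of $\Pi$. By (3.8), $\|Mx-Kx'\|=O(\tau)$, and therefore

$$\sum_i(x_i(Mx)_i)_+\ge\frac1{\pi\sqrt2}-O(\tau),\qquad -x^TMx\le\varepsilon+o(1).$$

The implied constant is absolute, so (ii) follows by taking $\tau$ small. □

### 3.5 The probability of sufficiency for small shifts

The continuity and oddness of the rounding map allow a topological argument.

**Theorem 3.6.** *For every fixed $\lambda<1$ there are $c_\lambda,C_\lambda>0$ such that, for large $n$,*

$$e^{-C_\lambda n^2}\le\mathbb P(M_\lambda\text{ is a }P\text{-matrix})\le\mathbb P(M_\lambda\text{ is sufficient})\le e^{-c_\lambda n^2}.$$

**Proof.** All diagonal entries of $G$ exceed $4+|\lambda|$ with probability $e^{-O(n^2)}$. Independently, the off-diagonal part has norm at most $3$ with probability at least $1/2$. On both events $M_\lambda$ is positive definite. This gives the lower bound.

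For the upper bound, choose $\lambda_1\in[1/2,1)$ with $\lambda_1>\lambda$. Put $\varepsilon=1-\lambda_1$, $\sigma=c_0\varepsilon$ and $m=\lceil8/\sigma^2\rceil+2$.

*Step 1: $I+G$ has many small singular values.* Let $X=\sum_{j<m}(-G)^j$, so that $(I+G)X=I-(-G)^m$. By Lemma 3.1, the vectors $G^jx^0$, $0\le j\le m$, are asymptotically orthonormal for any fixed unit vector $x^0$. Averaging over the coordinate vectors on the event (R1), we obtain

$$\|X\|_F^2=(m+o(1))n,\qquad\|(I+G)X\|_F^2=(2+o(1))n,\qquad\|X\|\le3^m.$$

Suppose that $I+G$ has exactly $k'$ singular values that are at most $\sigma/2$. Splitting $X$ along the corresponding right singular subspace gives

$$\|X\|_F^2\le9^mk'+4\sigma^{-2}\|(I+G)X\|_F^2.$$

Hence $k'\ge k:=\lceil9^{-m}n\rceil$ w.h.p. Let $\mathcal T$ be the set of regular matrices with $k'\ge k$. It has probability at least $1/2$.

*Step 2: matrices near $\mathcal T$ have $\Lambda\ge\lambda_1$.* Let $G=G_0+Z$ with $G_0\in\mathcal T$ and $\|Z\|_F<\sigma\sqrt k/2$. The singular value decomposition gives $Z=Z_1+Z_2$ with $\|Z_1\|\le\sigma/2$ and $\operatorname{rank}Z_2\le k-1$.

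Take a $k$-dimensional subspace $W$ on which $\|(I+G_0)w\|\le\sigma\|w\|/2$. By (R1) and (R2), the matrix $H=G_0+Z_1$ satisfies the assumptions of Lemma 2.4 with the shift $\lambda_1$. By (R3) for $G_0$, the unit sphere of $W$ lies in $\mathcal W$.

The map $w\mapsto Z_2x(w)$ is continuous and odd. It sends a sphere of dimension $k-1$ to a space of dimension at most $k-1$. By the Borsuk–Ulam theorem, it has a zero. For the corresponding $x\ne0$ we have $Gx=Hx$, and so $x(\lambda_1x+Gx)\le0$. Thus $\Lambda\ge\lambda_1>\lambda$, and $M_\lambda$ is not sufficient.

By (F1), Step 2 applies except with probability $\exp(-n\sigma^2k/8)$. This proves the upper bound. □

## 4 Test problems

In this section, we examine two generators of random instances. The statements are asymptotic, and we report no numerical experiments.

**Problem 1** The generator in [20, Problem 2] takes $Q=A^TA$ and a random matrix $R$. We read its entries as independent and uniform, on $[-1,1]$ for $A$ and on $[0,1]$ for $R$.

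**Proposition 4.1.** *This pair is a $P_*(\kappa)$-pair for some $\kappa$ with probability at most $2/\sqrt n$.*

**Proof.** Almost surely $Q$ is invertible. Taking $r$ to be a coordinate vector in (2.1) shows that sufficiency requires $(Q^{-1}R)_{ii}\le0$ for all $i$.

Multiplying the columns of $A$ by independent uniform signs $\sigma_j$ does not change its law. With $X=(A^TA)^{-1}$, the requirement becomes

$$X_{ii}R_{ii}+\sigma_i\sum_{j\ne i}X_{ij}R_{ji}\sigma_j\le0\qquad\text{for all }i.$$

Condition on $A$ and $R$. Let $f_i(\sigma)\in\{\pm1\}$ be the sign of the sum, with value $1$ at zero. Since $X_{ii}R_{ii}>0$, the requirement forces $\sum_i\sigma_if_i=-n$.

Write $\partial_jf=\frac12(f|_{\sigma_j=1}-f|_{\sigma_j=-1})$. As $f_i$ does not depend on $\sigma_i$, for $i\ne j$ we have

$$\mathbb E[\sigma_if_i\sigma_jf_j]=\mathbb E[\partial_jf_i\,\partial_if_j]\le\tfrac12\mathbb E\big[(\partial_jf_i)^2+(\partial_if_j)^2\big].$$

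Each $f_i$ is monotone, in one direction or the other, in each variable. So $\mathbb E(\partial_jf_i)^2=|\mathbb E\sigma_jf_i|$. By the Cauchy–Schwarz and Bessel inequalities, these quantities sum over $j$ to at most $\sqrt n$. Therefore $\mathbb E(\sum_i\sigma_if_i)^2\le n+n^{3/2}$, and Markov's inequality gives the claim. □

This does not call the runs reported in [20] into question. It shows that large instances of this kind typically lie outside the $P_*(\kappa)$ class.

**Problem 2** Fix $\lambda\in[1.267,\sqrt2)$ and take

$$Q=\lambda I+G,\qquad R=-I,\qquad b=Qe-e,\qquad\omega\ge0.$$

The point $(e,e)$ is strictly feasible.

**Corollary 4.2.** *There is an absolute constant $\kappa_0$ such that, w.h.p., this pair is a $P_*(\kappa_0)$-pair, the problem has exactly one solution for every $\omega\ge0$, and no positive diagonal scaling of $Q$ makes the pair monotone.*

**Proof.** Apply Theorem 3.4 with $t=(1.267-\overline\lambda)/2$, and then Theorem 3.5 (i). □

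These instances are dense and take $O(n^2)$ operations to generate. For them, the factor $1+\kappa$ in the iteration bounds of [5, 9, 14] is w.h.p. an absolute constant, although they are not rescaled monotone problems.

## References

[1] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, *Proc. 60th IEEE FOCS*, (2019) 1417–1433.

[2] B. Rider and C.D. Sinclair, Extremal laws for the real Ginibre ensemble, *Ann. Appl. Probab.*, 24 (2014) 1621–1651.

[3] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.*, 325 (2014) 333–366.

[4] E. de Klerk and M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, *Math. Program.*, 129 (2011) 383–402.

[5] F.A. Potra, Sufficient weighted complementarity problems, *Comput. Optim. Appl.*, 64 (2016) 467–488.

[6] G.W. Anderson, A. Guionnet and O. Zeitouni, An Introduction to Random Matrices, *Cambridge University Press*, (2010).

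[7] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, (2026).

[8] H. Väliaho, $P_*$-matrices are just sufficient, *Linear Algebra Appl.*, 239 (1996) 103–108.

[9] J. Miao, A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem, *Math. Program.*, 69 (1995) 355–368.

[10] M. Clenet, Large Lotka–Volterra model: when random matrix theory meets theoretical ecology, PhD thesis, *Université Gustave Eiffel*, (2022).

[11] M. Clenet, F. Massol and J. Najim, Equilibrium and surviving species in a large Lotka–Volterra system of differential equations, *J. Math. Biol.*, 87 (2023) 13.

[12] M. E.-Nagy, T. Illés, J. Povh, A. Varga and J. Žerovnik, Sufficient matrices: properties, generating and testing, *J. Optim. Theory Appl.*, 202 (2024) 204–236.

[13] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, (2026).

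[14] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, *Lecture Notes in Comput. Sci.* 538, Springer, (1991).

[15] M. Rudelson and R. Vershynin, No-gaps delocalization for general random matrices, *Geom. Funct. Anal.*, 26 (2016) 1716–1776.

[16] P. Tseng, Co-NP-completeness of some matrix classification problems, *Math. Program.*, 88 (2000) 183–192.

[17] R. Vershynin, High-Dimensional Probability, *Cambridge University Press*, (2018).

[18] R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem, *Academic Press*, (1992).

[19] T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, *Probab. Theory Related Fields*, 155 (2013) 231–263.

[20] X.N. Chi, L. Gan, Q. Cheng and J.-S. Chen, A predictor-corrector interior-point algorithm using a special power function for $P_*(\kappa)$-weighted horizontal linear complementarity problem, manuscript.

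[21] X.N. Chi, M.S. Gowda and J.Y. Tao, The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra, *J. Glob. Optim.*, 73 (2019) 153–169.

[22] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.*, 50 (1985) 265–289.
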